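\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\sm}{\mathrm{sim}}
\newcommand{\ms}{\mu_{\mathrm{same}}}
\newcommand{\md}{\mu_{\mathrm{diff}}}

\title{Proving the Diversity Audit Guarantee using Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The imbalance between two groups in an unlabeled collection can be estimated by comparing its elements with a few labeled examples. Keswani and Celis (KDD 2021) proposed such an estimator, and their main theorem bounds its error. Their argument applies two Chernoff bounds to every element and takes a union bound over the collection.

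We prove the theorem with one variance estimate and Chebyshev's inequality. The error bound is unchanged, constants included, and the success probability rises from about $0.9$ to more than $0.96$. The proof also closes a gap: the original argument needs each individual element to have the prescribed mean similarities, whereas the theorem assumes this only on average.
\end{abstract}

\section{Introduction}

An auditor who wants to know whether a set of images or posts under-represents a social group seldom has group labels for it. Keswani and Celis \cite{KC} suggest labeling one small \textit{control set} and reusing it across collections. The auditor computes the average similarity of the collection to each of the two groups in the control set and takes the difference. Their main theorem \cite[Theorem 3.3]{KC} says that this difference, once rescaled, is likely to be close to the true imbalance.

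The argument in \cite{KC} passes through a much stronger claim, namely that the score of \textit{every} element of the collection is accurate. This calls for exponential tail bounds, so that the failure probabilities can be added up. It also calls for more than the hypotheses provide, since a similarity metric can separate two groups on average and still say nothing about half of their members.

An audit, however, reports only an average. It is natural to ask whether that average can be analyzed directly.

\subsection{Our contributions}

We give a direct proof of the theorem (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). The estimator is the mean of a rectangular array, and the entries on each diagonal of the array are independent. This bounds its variance, and Chebyshev's inequality finishes the proof. No per-element lemma, Chernoff bound or union bound is needed.

We work in the model of \cite{KC}, where similarities lie in $[0,1]$ and the control set is smaller than the collection. These two conventions are set out in Definition~3.1 and Section~2 of \cite{KC}, but are not repeated in the statement of the theorem. A three-point example shows that the theorem is false without either one, and that the per-element lemma of \cite{KC} is false even with both (Section~\ref{sec:discussion}). Under the extra condition on which that lemma relies, our proof works for all sample sizes. It therefore covers every case that the original argument covers.

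\subsection{Related work}

The closest work is \cite{KC}, to which the model, the estimator and the error bound are due. We know of no later proof of that theorem.

Estimating class proportions in unlabeled data is also known as \textit{quantification}, and Fabris et al.\ \cite{Fabris} apply it to fairness audits. Vaz, Izbicki and Stern \cite{Vaz} bound the mean squared error of ratio estimators built from a fixed score function. Dussap, Blanchard and Ch\'erief-Abdellatif \cite{Dussap} give high-probability bounds for estimators that match mean embeddings in a Hilbert space. In both papers, as here, the smaller sample governs the error. Their estimators differ from that of \cite{KC}, whose score function depends on the control set and whose similarity metric need not be a positive semidefinite kernel.

The device behind our proof is classical. The estimator is a two-sample $U$-statistic, and Hoeffding \cite[Section 5]{Hoeffding} treated such statistics by writing them as averages of sums of independent terms and applying convexity; see \cite{Pitcan} for a survey. Janson \cite{Janson} extended the method to general dependency graphs, and Ralaivola, Szafranski and Stempfel \cite{Ralaivola} use it for the arrays of pairs that arise in bipartite ranking. We claim no new probabilistic technique. Our observation is that the second-moment form of Hoeffding's idea already gives the full theorem of \cite{KC}. None of the results cited above is assumed in our proofs.

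\section{Notations}

The collection is $S=(x_1,\dots,x_N)$, with feature vectors in a domain $\mathcal X$. Element $x_i$ has a hidden protected attribute $z_i\in\{0,1\}$. The \textit{disparity} of $S$ is the share of group $0$ minus the share of group $1$:
\[
d(S):=\frac1N\sum_{i=1}^N(-1)^{z_i}.
\]
Logarithms are natural, and $a\in b\pm c$ means $|a-b|\le c$.

\paragraph{Control set.}
The control set $T$ consists of examples $T_0=(u_1,\dots,u_k)$ from group $0$ and $T_1=(v_1,\dots,v_k)$ from group $1$, so $|T|=2k$. Section~2 of \cite{KC} stipulates that $|T|\ll|S|$. We need only $|T|\le 2|S|$, that is, $k\le N$.

\begin{problem}[\cite{KC}]
Estimate $d(S)$ from the feature vectors in $S$, $T_0$ and $T_1$, without observing $z_1,\dots,z_N$.
\end{problem}

\section{Model and Algorithm}

Two ingredients make the problem tractable: control examples that resemble the collection within each group, and a similarity metric that carries some information about the groups.

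\subsection{Domain-relevance of the control set}

\begin{assumption}\label{asm}
There are distributions $p_0,p_1$ on $\mathcal X$ such that, conditionally on $z_1,\dots,z_N$, all $N+2k$ feature vectors are independent, with $x_i\sim p_{z_i}$, $u_j\sim p_0$ and $v_j\sim p_1$.
\end{assumption}

This holds in the setting of \cite{KC}, where $S$ is an i.i.d.\ sample and $T_0,T_1$ are separate i.i.d.\ samples from its two group-conditional distributions. It also allows the attributes $z_i$ to be fixed in advance.

\subsection{Similarity metrics}

\begin{definition}[$\gamma$-similarity metric \cite{KC}]\label{def:sim}
A measurable function $\sm:\mathcal X\times\mathcal X\to[0,1]$ is a $\gamma$-similarity metric if there are numbers $\ms,\md$ with $\ms-\md\ge\gamma$ such that, for independent $x\sim p_z$ and $y\sim p_{z'}$,
\begin{equation}\label{eq:means}
\E[\sm(x,y)]=
\begin{cases}
\ms & \text{if } z=z',\\
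\md & \text{if } z\ne z'.
\end{cases}
\end{equation}
\end{definition}

The expectation in \eqref{eq:means} is over both arguments. We call $\sm$ \textit{homogeneous} if \eqref{eq:means} also holds with $x$ held fixed, for $p_z$-almost every $x$. This stronger property is not part of the definition.

\subsection{Algorithm}

Let $\sm(x,T_z)$ be the average of $\sm(x,y)$ over $y\in T_z$, and let $\sm(S,T_z)$ be the average of $\sm(x,T_z)$ over $x\in S$. The auditor computes
\[
\hat d(S):=\sm(S,T_0)-\sm(S,T_1),
\]
and the estimate of $d(S)$ analyzed in \cite{KC} is $\hat d(S)/(\ms-\md)$.

\subsection{Theoretical analysis}

The following is Theorem~3.3 of \cite{KC}, with a success probability larger than the $0.9-1/(200|S|)$ given there.

\begin{theorem}[Diversity audit measure]\label{thm:main}
Suppose that Assumption~\ref{asm} holds, that $\sm$ is a $\gamma$-similarity metric with $\gamma>0$, and that $|T|\le2|S|$. Let\footnote{If $\md=0$, then $\delta=\infty$ and there is nothing to prove.}
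\[
\delta=\sqrt{\frac{6\log(20|S|)}{|T|\min(\md,\gamma)}}.
\]
Then, with probability at least $1-\dfrac{1}{9\log(20|S|)}>0.96$,
\begin{equation}\label{eq:main}
\hat d(S)\in(\ms-\md)\cdot d(S)\pm\delta\cdot(\ms+\md).
\end{equation}
Equivalently, $\hat d(S)/(\ms-\md)$ is within $\delta(\ms+\md)/(\ms-\md)$ of $d(S)$. If $\sm$ is homogeneous, the condition $|T|\le2|S|$ can be dropped.
\end{theorem}

The proof views $\hat d(S)$ as the mean of the $N\times k$ array with entries $\sm(x_i,u_j)-\sm(x_i,v_j)$. The entries in a row all involve the same $x_i$, but the $k$ entries on a wrapped diagonal have no sample in common. Averaging over the diagonals gives
\begin{equation}\label{eq:mse}
\E\Big[\big(\hat d(S)-(\ms-\md)\,d(S)\big)^2\Big]\le\frac{\ms+\md}{k},
\end{equation}
from which the theorem is immediate. Appendix~\ref{app:main} contains the whole argument.

Before fixing $\delta$, the proof in \cite{KC} states a failure probability of $2|S|e^{-t^2\md|T|/6}(1+e^{-t^2\gamma|T|/6})$ for a general deviation $t(\ms+\md)$. This rests on a form of the Chernoff bound that holds for $t\le1$. Theorem~\ref{thm:main} needs no such tail bound, but the same diagonals supply a better one.

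\begin{proposition}\label{prop:tail}
Under the hypotheses of Theorem~\ref{thm:main} (either case), for every $0<t\le2$,
\[
\P\Big[\hat d(S)\notin(\ms-\md)\,d(S)\pm t(\ms+\md)\Big]\le2e^{-t^2(\ms+\md)|T|/8}.
\]
\end{proposition}

The factor $|S|$ is gone, and the decay is faster because $(\ms+\md)/8>\md/4$. The proof is in Appendix~\ref{app:tail}.

\section{Discussion}\label{sec:discussion}

\paragraph{The per-element estimate.}
Lemma~3.2 of \cite{KC} asserts that an element $x$ of group $z$ satisfies
\begin{equation}\label{eq:single}
\sm(x,T_z)-\sm(x,T_{1-z})\in\ms-\md\pm\delta(\ms+\md),
\end{equation}
except with probability exponentially small in $|T|$. The theorem is then derived on the event that \eqref{eq:single} holds for all $x\in S$. To apply a Chernoff bound to $\sm(x,T_z)$, one must fix $x$ so that the summands become independent. Their mean is then $\E_{y\sim p_z}[\sm(x,y)]$, which need not equal $\ms$. The argument thus uses homogeneity implicitly. The next example shows that this matters, and also explains the two conventions in our statement of the theorem.

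\begin{proposition}\label{prop:example}
Let $p_0$ be uniform on $\{0,1\}$, let $p_1$ be uniform on $\{0,-1\}$, and let $\sm(x,y)=(1+xy)/2$ on $\mathcal X=\{-1,0,1\}$. Then $\ms=5/8$ and $\md=3/8$. Take $\gamma=1/4$, and let $\delta$ be as in Theorem~\ref{thm:main}. Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\item[(i)] If $\delta<1/4$, then \eqref{eq:single} holds for all $x\in S$ with probability at most $2^{-|S|}$.
\item[(ii)] If $|S|$ is fixed and $|T|\to\infty$, then \eqref{eq:main} fails with probability at least $1/2-o(1)$.
\item[(iii)] If $|S|$ and $|T|$ are fixed, and $\sm$ and $\gamma$ are multiplied by $c\to\infty$, then \eqref{eq:main} fails with probability at least $3/8-o(1)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:example}. Part (i) applies, for instance, to $|S|=10^6$ and $|T|=10^4$. At these sizes the event used in \cite{KC} almost never occurs, although \eqref{eq:main} is very likely by Theorem~\ref{thm:main}.

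\paragraph{Dependence on $|T|$.}
By part (ii), some bound on $|T|$ in terms of $|S|$ is necessary for a general metric. A larger control set cannot remove the sampling noise in $S$ itself.

\paragraph{Range of the similarity metric.}
The statement of \cite[Theorem 3.3]{KC} writes the range of $\sm$ as $\R_{\ge0}$, while the definition before it and the Chernoff bounds in its proof use $[0,1]$. By part (iii), some normalization is necessary. If $\sm$ takes values in $[0,B]$, our proof applies with the inequality $(a-b)^2\le B(a+b)$, and the bound on the failure probability is multiplied by $B$. For the shifted cosine metric in the experiments of \cite{KC} we have $B=2$, so \eqref{eq:main} still holds with probability above $0.92$.

\section{Applications, Limitations \& Future Work}

\paragraph{Labeling cost.}
The analysis in \cite{KC} leads to control sets of size logarithmic in $|S|$. By \eqref{eq:mse} and Chebyshev's inequality, the rescaled estimate is within $\varepsilon$ of $d(S)$ with probability at least $0.9$ whenever
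\[
\frac{20(\ms+\md)}{\gamma^2\varepsilon^2}\le|T|\le2|S|.
\]
Hence the number of labels need not grow with the collection.

\paragraph{Estimated normalization and adaptive control sets.}
Like the original theorem, Theorem~\ref{thm:main} concerns random control sets and the true value of $\ms-\md$. The \textit{DivScore} implementation in \cite{KC} estimates the normalization from $T$, and its adaptive variant selects $T$ from a larger labeled pool. Both steps require further analysis, which we do not attempt here.

\section{Conclusion}

The diversity audit theorem of Keswani and Celis follows from the first two moments of their estimator. Grouping the similarity scores along diagonals gives the required variance bound, and it does so without any claim about individual elements.

\appendix

\section{Proofs}

Throughout, write $M:=\ms+\md$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

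\begin{proof}
Condition on $z_1,\dots,z_N$, and let $h_{i,j}:=\sm(x_i,u_j)-\sm(x_i,v_j)$. By \eqref{eq:means}, and since $(a-b)^2\le a+b$ for $a,b\in[0,1]$,
\begin{equation}\label{eq:moments}
\E[h_{i,j}]=(-1)^{z_i}(\ms-\md),\qquad \E[h_{i,j}^2]\le M.
\end{equation}
As $\hat d(S)$ is the average of all the $h_{i,j}$, its expectation is $(\ms-\md)\,d(S)$. Reading the first index modulo $N$, write
\[
\hat d(S)=\frac1N\sum_{i=1}^N D_i,\qquad\text{where}\quad D_i:=\frac1k\sum_{j=1}^k h_{i+j,\,j}.
\]
Since $k\le N$, no two terms of $D_i$ share a sample. They are therefore independent, and $\Var D_i\le M/k$. By convexity of the square, $\Var\hat d(S)\le\frac1N\sum_i\Var D_i\le M/k$. Chebyshev's inequality now bounds the probability that \eqref{eq:main} fails by
\[
\frac{M/k}{\delta^2M^2}=\frac{\min(\md,\gamma)}{3M\log(20N)}\le\frac1{9\log(20N)},
\]
where the last step uses $M\ge2\md+\gamma\ge3\min(\md,\gamma)$.

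If $\sm$ is homogeneous, condition on $x_1,\dots,x_N$ as well. Then \eqref{eq:moments} still holds and the entries within each row are independent. The same argument with $D_i:=\frac1k\sum_j h_{i,j}$ then applies for all $k$ and $N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

\begin{proof}
Keep the conditioning and the variables $D_i$ of Appendix~\ref{app:main}, and let $|\lambda|\le1$. Each entry $h=h_{i,j}$ lies in $[-1,1]$, and $e^s\le1+s+s^2$ for $|s|\le1$. So \eqref{eq:moments} gives
\[
\E e^{\lambda h}\le1+\lambda\E h+\lambda^2M\le e^{\lambda\E h+\lambda^2M}.
\]
By convexity of the exponential and independence within each $D_i$,
\[
\E e^{\lambda k(\hat d(S)-\E\hat d(S))}\le\frac1N\sum_{i=1}^N\E e^{\lambda k(D_i-\E D_i)}\le e^{k\lambda^2M}.
\]
Markov's inequality with $\lambda=\pm t/2$ bounds each of the two tails by $e^{kt^2M/4-kt^2M/2}=e^{-t^2M|T|/8}$.
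\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
Condition on $z_1,\dots,z_N$. The means of $p_0$ and $p_1$ are $1/2$ and $-1/2$, which gives $\ms=5/8$, $\md=3/8$ and $M=1$. With bars denoting sample means, the error is
\[
R:=\hat d(S)-\tfrac14d(S)=\tfrac12\,\bar x\,(\bar u-\bar v)-\tfrac14d(S).
\]

(i) At $x=0$ the left side of \eqref{eq:single} is $0$, which lies outside $1/4\pm\delta$. The probability that no $x_i$ equals $0$ is $2^{-N}$.

(ii) As $k\to\infty$, we have $\bar u-\bar v\to1$ in probability. Hence $R$ converges in probability to $\frac1{4N}\sum_i\big(2x_i-(-1)^{z_i}\big)$. The summands are independent uniform signs, so this limit has absolute value at least $1/(4N)$ with probability at least $1/2$. Meanwhile $\delta\to0$.

(iii) With probability $1-4^{-k}\ge3/4$ we have $\bar u\ne\bar v$. In that case, given all the other samples, at most one of the two values of $x_1$ makes $R$ vanish. Hence $\P[R\ne0]\ge3/8$. Scaling multiplies $R$ by $c$, but multiplies the permitted error $\delta M$ only by $\sqrt c$.
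\end{proof}

\end{document}
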